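# Strategic Classification Without Secrecy

Claude

*Autonomous unpublished manuscript*

## Abstract

When a classifier is published, the people it judges may change their features in order to be accepted. Hardt, Megiddo, Papadimitriou and Wootters modeled this as a game and solved it efficiently for separable costs, which are essentially one-dimensional. They asked when a public classifier can compete with a secret one.

We solve the game for every norm, in every dimension, by letting the published classifier specify a probability of acceptance. We give a polynomial-time approximation scheme that converts any ordinary learning algorithm into one that is nearly optimal among all public classifiers. With $d$ features, the worst-case accuracy lost by publishing is $\tilde\Theta(1/d)$, over all targets and distributions, however cheap manipulation is.

These results assume exact best responses. When responses are only $\eta$-optimal, we show that strategic classification in high dimension is equivalent to adversarially robust classification at radius $\Theta(\eta)$.

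The probabilities are essential. For deterministic classifiers and Euclidean cost, it is NP-hard under randomized reductions to tell whether the best accuracy is at least $1-\varepsilon$ or at most $1/2+\varepsilon$.

## 1 Introduction

Suppose a lender can predict repayment perfectly from one yes/no item in a long credit file. Suppose also that an applicant can alter any item for a small fraction of the value of the loan. If the lender announces that she relies on this item, every applicant will arrange to have the right answer. This is Goodhart's law, and it suggests that she must choose between accuracy and transparency.

Hardt, Megiddo, Papadimitriou and Wootters [HMPW16] made this dilemma precise. They hoped to learn when a public classifier can be about as accurate as a secret one, and when it can be found efficiently. They gave an efficient, near-optimal algorithm for costs of the form $\max\{0,c_2(y)-c_1(x)\}$, and proved NP-hardness for general metrics. This left open the case of norms, which have since become the standard cost model. To our knowledge, the efficient algorithms known for norms compete only with restricted families, chiefly linear classifiers.

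Our goal is to compete with all classifiers, for all norms. The lender's example shows the idea. She publishes two offers. Anyone whose file satisfies a certain random system of parity checks almost surely gets the loan. Anyone else whose file predicts default gets it with a small probability.

In high dimension, almost all files are equally far from satisfying the checks. She can therefore make the first offer cost almost exactly what the loan is worth. Unqualified applicants prefer their small free chance. Qualified applicants would have to pay to obtain that chance, so they take the first offer. This works for an arbitrary prediction rule.

**Informal description of our model and results.** We keep the two players of [HMPW16]. Jury publishes a classifier. Contestant then moves his feature vector, at a known cost, to maximize his chance of acceptance minus that cost. Jury wants the outcome to agree with his original label. As in [BG20, PS22], the classifier may assign a probability to each feature vector, and all these probabilities are public. We show the following.

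- For every norm, ordinary learnability implies efficient, near-optimal learning under gaming.
- For every norm, the accuracy lost to transparency vanishes with the dimension. We determine the rate up to a $\log\log d$ factor.
- With inexact costs or responses, the achievable accuracy is governed by robustness to perturbations of the size of the inexactness.
- Deterministic classifiers admit neither the approximation scheme nor the vanishing loss.

### 1.1 Our model

We scale costs so that acceptance is worth $1$; in [HMPW16] it is worth $2$. All sets and maps are assumed measurable.

**Definition 1.1 (The game).** Fix a population $X$, a distribution $\mathcal D$ on $X$, a target $h:X\to\{-1,1\}$, and a cost $c:X\times X\to\mathbb R_+$ with $c(x,x)=0$.

1. Jury publishes $f:X\to[0,1]$.
2. Contestant, starting at $x\sim\mathcal D$, moves to a point $\Delta(x)$ maximizing his utility $f(y)-c(x,y)$. He is accepted with probability $f(\Delta(x))$.

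Jury's *payoff* is the probability that the outcome agrees with $h(x)$. Her *loss* is one minus her payoff.

As in [HMPW16], Contestant stays put whenever staying is optimal. Otherwise, among his optimal moves, he takes one with the highest acceptance probability. Neither rule refers to his label. Proposition 2.7 removes the second rule for strictly convex norms and finite-precision data. Section 3 uses neither rule.

**Definition 1.2 (Strategic maximum).** $\mathrm{OPT}^*$ is the supremum of Jury's payoff over all $f$ and all best responses $\Delta$, with ties broken arbitrarily. $\mathrm{OPT}$ is the supremum over deterministic classifiers $f:X\to\{0,1\}$, where $x$ is accepted exactly when some $y$ has $f(y)=1$ and $c(x,y)<1$.

The second quantity is the benchmark of [HMPW16]. For norms, $\mathrm{OPT}\le\mathrm{OPT}^*$: replacing the accepted set by its closure changes no outcome and ensures that best responses exist.

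### 1.2 Strategy-robust learning

In the statistical version of the game, Jury knows $c$ and sees only examples $(x,h(x))$ with $x\sim\mathcal D$.

**Definition 1.3.** An algorithm is a *strategy-robust learner* for a class $\mathcal H$ if, for every $h\in\mathcal H$ and every $\mathcal D$ on $X$, with probability $1-\delta$ it outputs a classifier with payoff at least $\mathrm{OPT}^*-\varepsilon$.

The class restricts the target, while the benchmark ranges over all classifiers. For $g:X\to\{-1,1\}$, write $\mathrm{err}(g)=\Pr[g(x)\ne h(x)]$. This is the error of $g$ when it is kept secret and nobody games it.

### 1.3 Our contributions

Our main result reduces strategic learning to ordinary learning.

**Theorem 1.4 (Informal).** *Let the cost be any norm on $\mathbb R^d$, and let the data lie in a region of polynomial diameter. Every efficiently PAC-learnable class has a strategy-robust learner that runs in polynomial time for each fixed $\varepsilon$. Contestant's best response is also computable in polynomial time.*

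The algorithm treats low and high dimension differently. In low dimension it discretizes and optimizes. In high dimension the optimum is always close to $1$, and no bound on the diameter is needed.

**Theorem 1.5 (Informal).** *For every norm on $\mathbb R^d$, every distribution and every target, $\mathrm{OPT}^*\ge1-O(\log\log d/d)$. For every norm, some instance has $\mathrm{OPT}^*\le1-\Omega(1/d)$.*

These theorems use exact knowledge of the cost. The next describes what remains without it.

**Theorem 1.6 (Informal).** *Suppose Contestant may choose any response within $\eta$ of optimal. For every norm in dimension $\tilde\Omega(1/\eta)$, Jury's least possible loss lies between the least adversarially robust errors at radii $\eta/4$ and $3\eta$, up to an additive $O(\eta)$. On $\{0,1\}^d$, with cost $\theta$ per changed bit and $\eta=\theta/3$, every classifier can be published at an additional loss of at most $\theta+5/\sqrt{\theta d}$.*

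Finally, we show that Jury needs the probabilities.

**Theorem 1.7 (Informal).** *For Euclidean cost and every $\varepsilon>0$, distinguishing $\mathrm{OPT}\ge1-\varepsilon$ from $\mathrm{OPT}\le1/2+\varepsilon$ is NP-hard under randomized reductions. This holds even when the target is a known function of one feature.*

The gap is optimal, since a constant classifier achieves $1/2$. The hardness result of [HMPW16] concerns inverse-polynomial error for general finite metrics.

Our guarantees concern accuracy only. In our high-dimensional classifiers, qualified contestants spend almost the entire value of acceptance, which is a large social burden in the sense of [MMDH19]. For closely interleaved classes this is unavoidable. Under a metric cost, if an unqualified point is accepted with probability at most $\varepsilon$, then everyone within cost $\mu$ of it has utility at most $\varepsilon+\mu$.

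### 1.4 Related work

Linear classifiers under norm and related costs are studied in [BS11, DRS+18, ABBN21, SVXY21]. The sample complexity of a fixed hypothesis class under gaming is studied in [ZC21, SVXY21, CMMS24, FMN+26]. Trachtenberg and Rosenfeld [TR25] show that deterministic classifiers cease to be universal approximators under gaming. Theorem 1.5 shows that probabilities restore universality as the dimension grows. Anagnostides et al. [ACP+26] prove that finding a strategic local optimum is PLS-hard.

The closest work is by Perez-Richet and Skreta [PS22] and Braverman and Garg [BG20], both in one dimension. The optimal tests of [PS22] send qualified agents to a raised standard, and give unqualified agents just enough approval probability to keep them in place. A three-point example in [BG20] uses the same device. We take this device from them. What is new here is that high-dimensional spaces contain a standard that is almost equally costly for everyone, and that this leads to an approximation scheme for all norms. Geary and Gouk [GG25] study mixtures of classifiers. Qiu and Shan [QS25] classify convex qualified regions perfectly using sequential tests.

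Screening by wasteful effort goes back at least to the ordeals of Nichols and Zeckhauser [NZ82]. We also use random coverings [Rog57], the shifting method [HM85], a volume inequality of Kneser [Kne51], and a rounding trick from pricing attributed to Nisan (see [CHK07]). Our hardness result starts from [DGKR05]. Earlier results such as [KS11] bound the number of halfspaces in the hypothesis, whereas ours must handle arbitrary unions of balls.

## 2 Norm cost functions

Let $X=\mathbb R^d$ and $c(x,y)=\|x-y\|$. We use coordinates in which
$$\|x\|_\infty\le\|x\|\le d\,\|x\|_\infty. \tag{1}$$
Every norm has such coordinates, given by an Auerbach basis. For $k\ge3$, put
$$\lambda_k=\frac{1+\ln(4\ln k)}{k}.$$

**Theorem 2.1.** *Let $\varepsilon,\delta\in(0,1)$, and let $k=\tilde O(1/\varepsilon)$ be the least integer $k\ge3$ with $\lambda_k\le\varepsilon/4$. Let $\mathcal D$ be supported in $[-R,R]^d$ with $R\ge2$, and let $h$ and $g$ be arbitrary. With probability $1-\delta$, Algorithm 1 returns a classifier with payoff at least*
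$$\mathrm{OPT}^*-\mathrm{err}(g)-\varepsilon.$$
*It uses $C(\varepsilon)(dR)^{O(k)}\operatorname{polylog}(1/\delta)$ time and examples. The classifier and Contestant's best response can be evaluated in this time, with one call to $g$.*

*If $d\ge k$, the payoff is at least $1-\mathrm{err}(g)-\varepsilon$, and neither the algorithm nor its guarantee depends on $R$.*

Taking $g$ to be the output of a PAC learner gives Theorem 1.4. Some such learner is necessary: in high dimension, the efficiently computable map $x\mapsto f(\Delta(x))$ itself predicts $h$.

**Theorem 2.2.** *For every norm on $\mathbb R^d$ with $d\ge3$,*
$$\frac1{144d}\ \le\ \sup_{\mathcal D,h}\,(1-\mathrm{OPT}^*)\ \le\ \lambda_d.$$

Before proving these theorems, we describe the classifiers that Jury will use.

A *prize* is a pair $(A,a)$, where $A$ is an affine subspace, possibly a single point, and $0\le a\le2$. A *prize system* $\Pi$ is a locally finite family of prizes. Define
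$$u(x)=\max\Big\{0,\ \max_{(A,a)\in\Pi}\big(a-\operatorname{dist}(x,A)\big)\Big\},\qquad F(x)=\min\{1,u(x)\}.$$
Both functions are $1$-Lipschitz. When $u(x)>0$, call a prize *best for $x$* if it attains this maximum, and let $v(x)$ be the least value of $\min\{1,a\}$ among the best prizes. When $u(x)=0$, let $v(x)=0$. The *value* of $\Pi$ is
$$\operatorname{val}(\Pi)=\mathbb E\big[v(x)\mathbf 1_{h(x)=1}+(1-F(x))\mathbf 1_{h(x)=-1}\big].$$
Its *empirical value* is the corresponding average over the examples.

Given $\Pi$ and $g$, Jury publishes the classifier $f_{\Pi,g}$ that equals $F(y)$ if

- $g(y)=-1$, or
- $u(y)\ge1$, or
- $y\in A$ for a prize $(A,a)$ with $a=u(y)$,

and equals $0$ otherwise. A person predicted to be unqualified is thus offered, for free, the utility he could get by traveling to a prize. Other people must travel.

In high dimension we use the following prize system. Let $\pi$ be the projection onto the first $k$ coordinates, and let $|z|=\min\{\|x\|:\pi x=z\}$ be the quotient norm. By (1), $\|z\|_\infty\le|z|\le d\|z\|_\infty$. Let $\omega\in[d^{-k},1]$ be the volume of its unit ball divided by $2^k$.

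Draw $N$ independent uniform points in $[0,2)^k$, and let $Z$ be the set of all their translates by $2\mathbb Z^k$. A *random covering* consists of the prizes $(\pi^{-1}(z),1)$ for $z\in Z$, with $N$ chosen so that
$$\ln k\le N\omega\le4\ln k.$$

> **Algorithm 1: strategy-robust learning for norms**
>
> **Input:** the norm, a classifier $g$, labeled examples, $\varepsilon$ and $\delta$.
>
> 1. If $d\ge k$, draw $\lceil\log_2(2/\delta)\rceil$ independent random coverings. Let $\Pi$ be the one with the largest empirical value.
> 2. If $d<k$, set $\alpha=1/\lceil6/\varepsilon\rceil$ and let $\Gamma$ be a uniformly random translate of $(\alpha^2/d)\mathbb Z^d$. A *grid system* assigns each point of $\Gamma\cap[-R-2,R+2]^d$ a prize in $\{0,\alpha^2,2\alpha^2,\dots,2\}$. Use Claim 2.6 to find a grid system $\Pi$ whose empirical value is within $\alpha$ of the largest.
> 3. Return $f_{\Pi,g}$.

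**Remark (Input to Algorithm 1).** We count real arithmetic at unit cost. We access the norm through an oracle that returns the distance to, and a nearest point of, a subspace obtained by fixing some coordinates. This is a convex program, with a closed form for $\ell_p$ and Mahalanobis norms. Any polynomial in place of the factor $d$ in (1) would serve equally well. To choose $N$ it suffices to estimate $\omega$ within a factor of two, by counting the grid cubes of side $1/(2kd)$ inside the unit ball.

### 2.1 Proof of Theorem 2.1

We first determine how Contestant responds.

**Claim 2.3.** *The payoff of $f=f_{\Pi,g}$ is at least $\operatorname{val}(\Pi)-\mathrm{err}(g)$.*

*Proof.* Since $f\le F$ and $F$ is $1$-Lipschitz, no move gives $x$ utility above $F(x)$. If $g(x)=-1$, staying attains this bound. So he stays, and is accepted with probability $F(x)$.

Suppose $g(x)=1$. We show that he is accepted with probability at least $v(x)$. This is immediate if $u(x)=0$ or $u(x)\ge1$, so assume $0<u(x)<1$.

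Take a best prize $(A,a)$ and a nearest point $y\in A$. Along the segment from $x$ to $y$, the function $u$ increases at unit rate: the prize $(A,a)$ gives the lower bound, and the Lipschitz property gives the upper bound. If $a\le1$, then $f(y)=u(y)=a$. If $a>1$, the segment contains a point with $u=f=1$. In either case there is a move with utility $u(x)$, which is optimal, and with acceptance probability $\min\{1,a\}\ge v(x)$.

If he moves, the tie rule gives him at least this probability. If he stays, then $f(x)=u(x)>0$, so $x$ lies on a prize of size $u(x)$. That prize is best for $x$, and hence $f(x)\ge v(x)$.

Thus each $x$ with $g(x)=h(x)$ contributes at least as much to the payoff as to $\operatorname{val}(\Pi)$. The other points have mass $\mathrm{err}(g)$. ∎

The best response is easy to compute. If $f(x)=F(x)$, Contestant stays. Otherwise he makes the move above, for the largest of his best prizes. No optimal move $y$ has higher acceptance probability. Indeed, any best prize $(A,a)$ for such a $y$ satisfies
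$$a-\operatorname{dist}(x,A)\ge u(y)-\|x-y\|\ge u(x),$$
so it is best for $x$ too, and $f(y)\le\min\{1,a\}$.

Next we treat high dimension.

**Claim 2.4.** *For $3\le k\le d$, a random covering satisfies $\mathbb E\operatorname{val}(\Pi)\ge1-\lambda_k$.*

*Proof.* Fix $x$ and let $\rho=\min_{z\in Z}|\pi x-z|$. Then $F(x)=\max\{0,1-\rho\}$, and $v(x)=1$ whenever $\rho<1$.

For $t\le1$, an open ball of radius $t$ lies in an open cube of side $2$. It therefore embeds in the torus $\mathbb R^k/2\mathbb Z^k$, and
$$\Pr[\rho\ge t]=(1-\omega t^k)^N.$$
It follows that $\mathbb E[1-v(x)]\le e^{-N\omega}\le1/k\le\lambda_k$.

Put $t_0=(4\ln k)^{-1/k}$. Then
$$\mathbb E F(x)=\int_0^1\Pr[\rho<t]\,dt\le\int_0^1\min\{1,(t/t_0)^k\}\,dt=\frac{t_0}{k+1}+1-t_0\le\lambda_k,$$
using $1-t_0\le\ln(1/t_0)$. Now average over $x$. ∎

In low dimension we must round an arbitrary classifier to a grid. A tiny change can make Contestant abandon a large prize for a much smaller one. We prevent this by inflating each prize in proportion to its size.

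**Claim 2.5.** *Some grid system has value at least $\mathrm{OPT}^*-3\alpha$.*

*Proof.* Take any classifier $f$ and any best response $\Delta$. Write
$$p(x)=f(\Delta(x)),\qquad u_0(x)=p(x)-\|x-\Delta(x)\|,$$
so that $0\le u_0\le p$. For $y\in\Gamma$, let
$$b(y)=\sup\{f(y'):\|y'-y\|\le\alpha^2\}.$$
Give $y$ a prize $a(y)$ that is a multiple of $\alpha^2$ and satisfies
$$(1+\alpha)b(y)+2\alpha^2\le a(y)\le(1+\alpha)b(y)+3\alpha^2.$$
This prize is at most $2$, since $\alpha\le1/6$.

Optimality of $\Delta$ gives $b(y)-\|x-y\|\le u_0(x)+\alpha^2$. Hence, for every $y\in\Gamma$,
$$a(y)-\|x-y\|\le u_0(x)+\alpha b(y)+4\alpha^2. \tag{2}$$
In particular, $F(x)\le p(x)+2\alpha$.

By (1), some grid point lies within $\alpha^2$ of $\Delta(x)$. It has $b(y)\ge p(x)$, so
$$u(x)\ge u_0(x)+\alpha p(x)+\alpha^2>0. \tag{3}$$
Comparing (2) and (3), every best prize for $x$ has $b(y)\ge p(x)-3\alpha$. Therefore $v(x)\ge p(x)-3\alpha$.

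The value of the system is thus at least the payoff of $(f,\Delta)$ minus $3\alpha$. Prizes outside $[-R-2,R+2]^d$ affect neither $u$ nor $v$ on the support of $\mathcal D$, and may be deleted. Since there are finitely many grid systems, we can take the supremum over $(f,\Delta)$. ∎

**Claim 2.6.** *If $d<k$, a grid system with empirical value within $\alpha$ of the largest can be found from $m$ examples in time $C(\varepsilon)\operatorname{poly}(m)$.*

*Proof.* Let $W=4d/\alpha$. Consider the $d/\alpha$ partitions of space into cubes of side $W$ with offsets $(s,\dots,s)$, for $s\in\{0,4,\dots,W-4\}$. Call an example *cut* if one of its coordinates is at distance less than $2$ from a cube boundary.

Each coordinate of an example causes a cut for at most one offset. Hence some offset cuts at most an $\alpha$ fraction of the examples. Choose it, and ignore the cut examples.

Prizes are at most $2$, so by (1) the contribution of an uncut example depends only on prizes in the interior of its own cube. Optimize each occupied cube separately by exhaustive search, and set all other prizes to zero. A cube has at most
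$$(2/\alpha^2+1)^{(Wd/\alpha^2+1)^d}$$
assignments. Since $d<k$, this is bounded by a function of $\varepsilon$. The ignored examples account for at most $\alpha$. ∎

We can now finish the proof. Suppose $d\ge k$. By Claim 2.4 and Markov's inequality, each covering has value at least $1-\varepsilon/2$ with probability at least $1/2$. So some candidate does, with probability $1-\delta/2$. With $O(\varepsilon^{-2}\log(2/\delta))$ examples, all empirical values are within $\varepsilon/4$ of the true values, with probability $1-\delta/2$. The selected system then has value at least $1-\varepsilon$. It is described by $N\le4d^k\ln k$ points.

Suppose $d<k$. The logarithm of the number of grid systems is at most $C(\varepsilon)R^d$. By Hoeffding's inequality and a union bound, the stated number of examples makes all empirical values accurate to within $\alpha$. Claims 2.5 and 2.6 then give
$$\operatorname{val}(\Pi)\ge\mathrm{OPT}^*-3\alpha-\alpha-2\alpha\ge\mathrm{OPT}^*-\varepsilon.$$

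In both cases, Claim 2.3 completes the proof. ∎

### 2.2 Proof of Theorem 2.2

The upper bound follows from Claims 2.3 and 2.4, with $k=d$ and $g=h$.

For the lower bound, write $S_r=\{x:\operatorname{dist}(x,S)<r\}$. We use Kneser's inequality:
$$\operatorname{vol}(S_{\tau r})\ge\tau^d\operatorname{vol}(S_r)\qquad(0<\tau<1). \tag{4}$$
To see this for finite $S$, assign each point to its nearest member of $S$, breaking ties by a fixed order. By the triangle inequality, each cell is star-shaped about its center. Shrinking the part of $S_r$ in each cell by the factor $\tau$ therefore gives disjoint subsets of $S_{\tau r}$. The general case follows by exhausting a countable dense subset of $S$.

Put $t=1/(8d)$. Let $\mathcal D$ be uniform on a very large cube $Q$. Divide $Q$ into an even number of equal parallel slabs, and let $h$ alternate between them. Make the slabs so thin that translation to an adjacent slab costs at most $t$.

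Take any $(f,\Delta)$. If at least half the positive points are accepted with probability below $1-t$, the loss is at least $t/4$. Otherwise, let
$$S=\{\Delta(x):x\in Q,\ f(\Delta(x))\ge1-t\}.$$
Nobody pays more than $1$, so $\operatorname{vol}(S_{1+t})\ge\operatorname{vol}(Q)/4$. By (4),
$$\operatorname{vol}(S_{1-3t})\ge(1-4t)^d\operatorname{vol}(Q)/4\ge\operatorname{vol}(Q)/8.$$
This set lies within distance $2$ of $Q$. For large enough $Q$, it therefore has $\mathcal D$-measure at least $1/9$.

Every point in it has utility greater than $2t$. Utility is $1$-Lipschitz, so pairing adjacent slabs gives a set of negative points, of measure at least $1/18$, with utility greater than $t$. Acceptance probability is at least utility. The loss is thus at least $t/18=1/(144d)$. ∎

### 2.3 Ties between moves

For the Euclidean norm, and any other strictly convex norm, finite-precision data require only the tie convention of [HMPW16].

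**Proposition 2.7.** *Suppose the norm is strictly convex, $d\ge2$, and $\mathcal D$ is supported on a known countable set $G$. Redefine $g$ to be $1$ outside $G$. Then the payoff guarantees of Theorem 2.1 hold however Contestant chooses among optimal moves, provided he stays when staying is optimal.*

*Proof.* Almost surely, no point of $\Gamma$ lies on a line through two points of $G$. Likewise, no point of $Z$ lies on a line through two distinct points of $\pi(G)$.

Claim 2.3 used the second tie rule only when $g(x)=1$ and $0<u(x)<1$. Take such an $x\in G$ and any optimal move $y\ne x$. If $u(y)\ge1$, then $f(y)=1$. Otherwise,
$$f(y)=u(y)=u(x)+\|x-y\|.$$
Let $(A,a)$ be any best prize for $y$, and let $y'\in A$ be nearest to $y$. Then
$$a-\|x-y\|-\|y-y'\|=u(x)\ge a-\operatorname{dist}(x,A)\ge a-\|x-y'\|.$$
The triangle inequality forces equality throughout. So $(A,a)$ is best for $x$, and $x\notin A$. By strict convexity, $y$ lies on the segment from $x$ to $y'$.

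If $g(y)=-1$, then $y\in G$. For a point prize, $y'$ then lies on the line through $x$ and $y$. For a prize on $\pi^{-1}(z)$, the points $\pi x$ and $\pi y$ are distinct, and their line contains $z$. Both cases were excluded.

Hence $y$ itself lies on a prize of size $u(y)$. That prize is best for $x$, so $f(y)\ge v(x)$. ∎

## 3 General cost functions

The classifiers of Section 2 balance incentives exactly. We now give a construction with slack, which also applies to costs that are not norms.

Call $y$ an *$\eta$-response* for $x$ if
$$f(y)-c(x,y)>\sup_z\big(f(z)-c(x,z)\big)-\eta.$$
The *$\eta$-loss* of $f$ is Jury's loss when each $x$ chooses among his $\eta$-responses in the way that is worst for her.

This covers errors in the cost model. Suppose each contestant best-responds to his own cost function, which is within a factor $1\pm\gamma$ of $c$, where $\gamma\le1/2$. His chosen move has $c\le2$, and any move worth comparing it with has $c\le1$. His choice is therefore an $\eta$-response for every $\eta>3\gamma$.

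We compare the $\eta$-loss with the one-sided adversarially robust error
$$\mathrm{err}_\mu(g)=\Pr[h(x)=-1,\ g(x)=1]+\Pr\big[h(x)=1,\ c(x,g^{-1}(-1))<\mu\big],$$
where $c(x,S)=\inf_{y\in S}c(x,y)$.

**Definition 3.1.** Let $0<3\eta\le a\le1$. A random set $C\subseteq X$ is an *$(a,\eta,\varepsilon)$-ordeal* if, for every $x$,
$$\Pr[a-2\eta\le c(x,C)\le a-\eta]\ge1-\varepsilon.$$

**Theorem 3.2.** *Let $c$ be any cost function with an $(a,\eta,\varepsilon)$-ordeal $C$, and let $g:X\to\{-1,1\}$. Let $f$ equal $a$ on $C$, equal $3\eta$ on $g^{-1}(-1)\setminus C$, and equal $0$ elsewhere. The expected $\eta$-loss of $f$ is at most*
$$\mathrm{err}_{3\eta}(g)+\varepsilon+\max\{3\eta,1-a\}.$$

*Proof.* Fix $x$ for which the event in Definition 3.1 holds. Then $x\notin C$, and the best utility available in $C$ lies in $[\eta,2\eta]$.

If $g(x)=-1$, staying gives utility $3\eta$. No point of $C$ is then an $\eta$-response, so he is accepted with probability at most $3\eta$.

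If $c(x,g^{-1}(-1))\ge3\eta$, every point outside $C$ gives utility at most $0$. Every $\eta$-response then lies in $C$, so he is accepted with probability $a$.

Averaging over $x$ and $C$ gives the bound. ∎

Ordeals exist for the usual costs, including the squared Euclidean cost of [BS11].

**Proposition 3.3.** *Let $\varepsilon\le1/2$, $L=\ln(2/\varepsilon)$, $p\ge1$ and $\eta\le1/3$.*

1. *For $c(x,y)=\|x-y\|^p$, with any norm on $\mathbb R^d$, there is a $(1,\eta,\varepsilon)$-ordeal if $\eta\ge(p/d)\ln(4L/\varepsilon)$.*
2. *For $c(x,y)=\sum_i|x_i-y_i|^p$, a randomly translated cubic lattice is a $(1,\eta,\varepsilon)$-ordeal if $\eta\ge(p+1)\sqrt{2L/d}$.*
3. *On $\{0,1\}^d$, with cost $\theta\in[2/d,1/2]$ per changed bit, a random affine code is an $(a,\theta/3,5/\sqrt{\theta d})$-ordeal for some $a>1-\theta$.*

*Proof.* (1) Let $t_1=(1-2\eta)^{1/p}$ and $t_2=(1-\eta)^{1/p}$. Use the periodic set $Z$ of Section 2 with $k=d$, now choosing $N$ so that $L\le N\omega t_2^d\le2L$. The distance from $x$ to $Z$ exceeds $t_2$ with probability at most $e^{-L}=\varepsilon/2$. It is below $t_1$ with probability at most
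$$2L(t_1/t_2)^d\le2Le^{-\eta d/p}\le\varepsilon/2.$$

(2) For lattice spacing $s$, the cost $c(x,C)$ is a sum of $d$ independent variables in $[0,(s/2)^p]$, each with mean $(s/2)^p/(p+1)$. Choose $s$ so that the total mean is $1-3\eta/2$. Each variable is then at most $(p+1)/d$. By Hoeffding's inequality, a deviation greater than $\eta/2$ has probability at most $2\exp(-\eta^2d/(2(p+1)^2))\le\varepsilon$.

(3) Let $r=\lfloor1/\theta-1/2\rfloor$ and $a=(r+1/2)\theta$. It suffices that the Hamming distance from $x$ to $C$ be exactly $r$.

Let $V_j$ be the size of a ball of radius $j$, and put $\Lambda=\sqrt{d/(2r)}$. Comparing consecutive binomial coefficients gives
$$V_r/V_{r-1}\ge(d-r+1)/r\ge\Lambda^2.$$
Let $C$ be the solution set of $\ell$ uniformly random affine equations over $\mathbb F_2$, where $\Lambda\le2^{-\ell}V_r\le2\Lambda$. Membership events are pairwise independent. By Chebyshev's inequality, there is no codeword within distance $r$ with probability at most $1/\Lambda$. By a union bound, there is one within distance $r-1$ with probability at most $2/\Lambda$. Finally, $3/\Lambda\le5/\sqrt{\theta d}$. ∎

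On the Boolean cube, distinct points are at cost at least $\theta$, so $\mathrm{err}_\theta(g)=\mathrm{err}(g)$. No margin assumption is then needed.

**Corollary 3.4.** *On $\{0,1\}^d$, with cost $\theta\in[2/d,1/2]$ per bit, every classifier $g$ can be converted in polynomial time into a public classifier whose expected $(\theta/3)$-loss is at most*
$$\mathrm{err}(g)+\theta+5/\sqrt{\theta d},$$
*for every distribution and every target.*

**Remark (Contestant's computation).** In part 2 of Proposition 3.3, Contestant reaches the ordeal by rounding. We do not claim efficient best responses for the codes in parts 1 and 3. On the cube there is an efficient alternative for $r\ll\sqrt d$. Take $r$ disjoint blocks, each of the largest length $2^j-1\le d/r$, and require each block to lie in a random coset of the Hamming code. Each block needs exactly one flip, except with probability $2^{-j}\le2r/d$. This is an ordeal with failure probability at most $2r^2/d$.

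For norms, Theorem 3.2 has a converse on every instance.

**Theorem 3.5.** *Let $c$ be a norm on $\mathbb R^d$, let $\eta\le1/3$ and $\varepsilon\le1/2$, and suppose $d\ge\eta^{-1}\ln(4\ln(2/\varepsilon)/\varepsilon)$. For every $\mathcal D$ and $h$, the infimum $\ell_\eta$ of the $\eta$-loss over all classifiers satisfies*
$$\inf_g\mathrm{err}_{\eta/4}(g)\ \le\ \ell_\eta\ \le\ \inf_g\mathrm{err}_{3\eta}(g)+3\eta+\varepsilon.$$

*Proof.* The upper bound combines Theorem 3.2 and Proposition 3.3(1).

For the lower bound, fix $f$. Choose an $(\eta/2)$-response $\Delta(x)$ for every $x$, and put $p(x)=f(\Delta(x))$. If $\|x-x'\|<\eta/4$, the triangle inequality shows that $\Delta(x')$ is an $\eta$-response for $x$.

A positive point $x$ therefore contributes at least
$$1-\inf_{\|x-x'\|<\eta/4}p(x')$$
to the $\eta$-loss. A negative point contributes at least $p(x)$.

Draw $\tau$ uniformly from $[0,1]$, and set $g_\tau(x)=1$ exactly when $p(x)>\tau$. The two quantities above are exactly the expected contributions of $x$ to $\mathrm{err}_{\eta/4}(g_\tau)$. ∎

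Taking $\varepsilon=\eta$ gives the first part of Theorem 1.6.

## 4 NP-hardness

We now return to deterministic classifiers. Under Euclidean cost, the set accepted after gaming is a union of open balls of a fixed radius, and any such union can occur.

**Theorem 4.1.** *Fix $\varepsilon>0$. Given a multiple of the Euclidean norm on $\mathbb R^d$, an explicitly described and efficiently samplable distribution, and a target depending on one coordinate, it is NP-hard under randomized reductions to distinguish $\mathrm{OPT}\ge1-\varepsilon$ from $\mathrm{OPT}\le1/2+\varepsilon$.*

By Theorem 2.2, both kinds of instance have $\mathrm{OPT}^*=1-o(1)$.

We use the following theorem of Dinur, Guruswami, Khot and Regev [DGKR05]. For every $\beta>0$ there is a $q\ge3$ for which it is NP-hard to distinguish these two cases for a $q$-uniform hypergraph $(V,E)$:

- **Yes:** some set of at least $(1-\beta)|V|$ vertices contains no edge.
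- **No:** every set of at least $\beta|V|$ vertices contains an edge.

*Proof of Theorem 4.1.* Take $\beta=\varepsilon/2$. We first make the edges locally disjoint.

**Claim 4.2.** *In randomized polynomial time we can construct $n$ sites, and for each site $v$ a nonempty family $E_v$ of pairwise disjoint $q$-sets of other sites, with the following properties.*

- *In the Yes case, some set $I$ of at least $(1-\beta)n$ sites contains no member of any $E_v$.*
- *In the No case, with probability at least $1-2^{-n}$, every set $U$ of at least $2\beta n$ sites contains a member of $E_v$ for all but $\beta n$ sites $v$.*

*Proof.* Choose a constant $T$ with $2(1-\beta^q)^T\le8^{-1/\beta}$. The sites are $m\ge(qT|E|+1)^2$ copies of each vertex. A *lift* of an edge picks a uniformly random copy of each of its vertices.

Independently for each $v$, let $E_v$ consist of $T$ lifts of every edge, conditioned on their being pairwise disjoint and avoiding $v$. By a union bound, the conditioning event has probability at least $1/2$.

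In the Yes case, take all copies of the independent set.

In the No case, fix $U$. At least $\beta|V|$ vertices have at least a $\beta$ fraction of their copies in $U$, and these vertices contain an edge. An unconditioned lift of this edge lies in $U$ with probability at least $\beta^q$. So each site fails independently with probability at most $8^{-1/\beta}$. The probability that more than $\beta n$ sites fail is at most $2^n8^{-n}$. A union bound over $U$ finishes the proof. ∎

**The instance.** We may assume that $n$ is large. Work in $\mathbb R^{n+1}$, with standard basis $e_0,\dots,e_n$ and cost $\|x-y\|_2/r$, where $r=n^{10}$.

For each site $v$, fix one member $S_v\in E_v$. For $S\in E_v$, put
$$t_{v,S}=\frac1q\sum_{w\in S}e_w-e_v.$$
Let $N_v$ be the distribution of
$$e_v+n^{-7}\xi+n^{-4}\sum_{S\in E_v}\sigma_S\,(t_{v,S}-t_{v,S_v}), \tag{5}$$
where the coordinates of $\xi$ and $\sigma$ are independent and uniform in $[0,1]$. Let $P_v$ be $N_v$ translated by $n^{-5}t_{v,S_v}$. Both are supported within $\ell_1$-distance $2n^{-3}$ of $e_v$.

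Under both distributions, coordinate $0$ is uniform on $[0,n^{-7}]$ and independent of the others. Divide this interval into $2n$ equal pieces, and let $h$ alternate between them.

To sample from $\mathcal D$, choose $v$ uniformly. Then, with equal probability, sample from $N_v$ conditioned on $h=-1$ or from $P_v$ conditioned on $h=1$.

**The Yes case.** Fix $v\in I$. For each $S\in E_v$, choose $w_S\in S\setminus I$. Define a linear functional $\phi$ by
$$\phi(e_0)=\phi(e_v)=0,\qquad\phi(e_{w_S})=2q-1,$$
and $\phi(e_w)=-1$ for every other site. The sets in $E_v$ are disjoint, so $\phi(t_{v,S})=1$ for every $S\in E_v$. Thus $\phi$ vanishes on the sum in (5). For large $n$,

- $\phi\le n^{-5}/4$ on the support of $N_v$;
- $\phi\ge3n^{-5}/4$ on the support of $P_v$;
- $\phi<0$ on the support of $N_w$, for each $w\in I\setminus\{v\}$.

Take the open ball of radius $r$ inside the halfspace $\{\phi>n^{-5}/4\}$ that touches its boundary at the point nearest to $e_v$. Since $\|\phi\|_2\le2q\sqrt n$, every point of $P_v$ has depth at least $n^{-6}$ in this halfspace. It is also within distance $1$ of the point of contact. As $1<2rn^{-6}$, it lies in the ball.

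Let Jury accept exactly the centers of these balls, for $v\in I$. All contestants from sites in $I$ are classified correctly. Hence $\mathrm{OPT}\ge1-\beta$.

**The No case.** Fix any deterministic classifier. Let $K$ be the convex hull of those points in the supports of the $N_v$ that are rejected after gaming. Its diameter is at most $2$. The $o(1)$ terms below are uniform over classifiers and sites.

**Claim 4.3.** *Jury's payoff on site $v$ is at most $\frac12+\frac12\big(N_v(K)-P_v(K)\big)+o(1)$.*

*Proof.* Let $K^-$ be the convex set of points whose closed $(5/r)$-neighborhood lies in $K$. We show that every point of $K^-$ is rejected.

Otherwise some $y$ accepted by the classifier is within distance $r-5/r$ of a point $x\in K$. Write $x=\sum_i p_ix_i$ as a convex combination of rejected points. Then
$$\|x-y\|_2^2=\sum_i p_i\|x_i-y\|_2^2-\sum_i p_i\|x_i-x\|_2^2\ge r^2-4>(r-5/r)^2,$$
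a contradiction.

Next put $s=5\sqrt{n+1}/r$. If $x\pm se_i\in K$ for every $i$, then $x\in K^-$. Conditional on all parameters other than $\xi_i$, a sample from $P_v$ is uniform on a segment of length $n^{-7}$ parallel to $e_i$. The set $K$ meets its line in an interval. Therefore
$$P_v(K\setminus K^-)\le2(n+1)sn^7=o(1).$$

Finally, conditioning on $h$ changes the measure of any convex set by at most $1/n$, because the set meets each line parallel to $e_0$ in an interval. So Jury rejects at most an $N_v(K)+o(1)$ fraction of the negative points of site $v$. She also rejects at least a $P_v(K)-o(1)$ fraction of its positive points. ∎

Let $U$ be the set of sites $w$ for which $K$ meets the support of $N_w$.

**Claim 4.4.** *If some $S\in E_v$ is contained in $U$, then $P_v(K)\ge N_v(K)-o(1)$.*

*Proof.* Average one point of $K$ from each site of $S$. This gives a point $e_v+t_{v,S}+\zeta\in K$ with $\|\zeta\|_1\le2n^{-3}$. By convexity, the map
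$$\psi(x)=(1-n^{-5})x+n^{-5}(e_v+t_{v,S}+\zeta)$$
sends $K$ into $K$.

If $x$ has parameters $(\xi,\sigma)$ in (5), then $\psi(x)$ is given by the formula for $P_v$, with parameters
$$\xi'=(1-n^{-5})\xi+n^2\zeta,\qquad\sigma'=(1-n^{-5})\sigma+n^{-1}\mathbf 1_S.$$
Here $\mathbf 1_S$ is the unit vector indexed by $S$.

There are at most $2n+1$ parameters. They are independent and uniform on intervals of length $1-n^{-5}$, whose shifts have total absolute value at most $3/n$. Their joint distribution is thus within total variation distance
$$(2n+1)n^{-5}+3/n=o(1)$$
of the uniform distribution on the unit cube. Hence
$$P_v(K)\ge\Pr_{x\sim N_v}[\psi(x)\in K]-o(1)\ge N_v(K)-o(1).\qquad∎$$

If $|U|<2\beta n$, then $N_v(K)=0$ for all but $2\beta n$ sites. Otherwise, by Claim 4.2, Claim 4.4 applies to all but $\beta n$ sites. In either case, Claim 4.3 bounds the payoff by
$$\tfrac12+\beta+o(1)\le\tfrac12+\varepsilon.$$
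This proves Theorem 4.1. ∎

Two questions remain open. The constant $C(\varepsilon)$ in Theorem 2.1 is doubly exponential in $\tilde O(1/\varepsilon)$, and we do not know the best possible dependence. We also do not know whether the Euclidean norm has an ordeal with $\eta=\tilde O(1/d)$ that Contestant can reach in polynomial time.
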